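# On nonsymmetric saddle point matrices that allow nearly optimal conjugate residual iterations

Claude

*Autonomous unpublished manuscript*

**Summary** Let $\mathcal A$ be a nonsingular saddle point matrix with negated second block row, and let $\mathcal J=\operatorname{diag}(I,-I)$. Liesen and Parlett determined when $\mathcal J(\mathcal A-\gamma I)$ is positive definite, and derived a conjugate gradient method for which such a $\gamma$ must be known. We extend their criterion to $\mathcal Jp(\mathcal A)$ for polynomials $p$ of every degree, and we determine the least degree $k_*$ for which $\mathcal Jp(\mathcal A)$ can be positive semidefinite. We then construct a conjugate residual method that needs only an integer $k$, and no knowledge of $p$ or $\gamma$. For $k\ge k_*$ it uses one matrix-vector product per step and $O(k)$ vectors of storage. In exact arithmetic it then cannot break down, and its residual norms are bounded by an explicit multiple of those of GMRES delayed by $k_*$ steps. This holds also when $\mathcal A$ is defective or has nonreal eigenvalues. If the minimal polynomial of $\mathcal A$ has degree at least $k+2$, the condition $k\ge k_*$ is also necessary. If some $p$ of degree at most $k$ makes $\mathcal Jp(\mathcal A)$ positive definite with condition number $\kappa$, there is no delay and the factor is at most $(\kappa+1)/(2\sqrt\kappa)$, which is sharp for $k=1$.

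**Key words** saddle point problem – definitizing polynomial – inertia – conjugate residual method – short recurrences

**Mathematics Subject Classification:** 65F10, 65F15, 15A63

## 1 Introduction

Saddle point systems are the linear algebraic core of mixed discretizations and of constrained optimization; see the survey [3]. After a change of sign in the second block row, the system matrix reads

$$\mathcal A=\begin{bmatrix}A&B^T\\-B&C\end{bmatrix},\tag{1.1}$$

where $A=A^T>0$ has order $n$, $C=C^T\ge0$ has order $m$, $1\le m\le n$, and all entries are real. We assume that $\mathcal A$ is nonsingular, which holds for example when $B$ has full rank. Since $\mathcal A+\mathcal A^T\ge0$, every real eigenvalue of $\mathcal A$ is positive.

Let $\mathcal J=\operatorname{diag}(I_n,-I_m)$. Extending results in [7,4], Liesen and Parlett [13, Theorem 2.2] proved that

$$\mathcal M(\gamma)=\mathcal J(\mathcal A-\gamma I)=\begin{bmatrix}A-\gamma I&B^T\\B&\gamma I-C\end{bmatrix}$$

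is positive definite if and only if

$$\lambda_{\min}(A)>\gamma>\lambda_{\max}(C)\quad\text{and}\quad\|(\gamma I-C)^{-1/2}B(A-\gamma I)^{-1/2}\|<1.\tag{1.2}$$

In that case $\mathcal M(\gamma)$ is an inner product matrix for a conjugate gradient (CG) method. They set aside polynomials of higher degree as too costly, named the need for $\gamma$ as a drawback, and left the indefinite case open.

Further conditions for a real spectrum and diagonalizability are given in [18], and in an operator setting in [1]. Liesen and Ramme [14] studied the Jordan form of $\mathcal A$, weakened the earlier assumptions, and constructed inner products in which $\mathcal A$ is selfadjoint. Any approach of this kind has two limits. Such an inner product exists only if $\mathcal A$ is diagonalizable with real spectrum, and the iteration can use it only after it has been found. For a recent instance of the second difficulty see [10, Remark 2.5].

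Here we remove both limits, at the price of a bounded loss of optimality and a recurrence length that depends on $\mathcal A$. Call a real polynomial $p\ne0$ *definitizing* if $\mathcal Jp(\mathcal A)\ge0$, and let $k_*$ be the least degree of such a polynomial. The minimal polynomial is definitizing, so $k_*$ is defined for every $\mathcal A$. Condition (1.2) implies $k_*=1$. More generally, $k_*\le2\nu+1$ whenever some $\mathcal M(\gamma)$ has $\nu$ negative eigenvalues.

Our method imposes all but the last $k$ of the conjugate residual (CR) conditions in the form $\mathcal J$, and spends the remaining freedom on minimizing the Euclidean residual norm. The main results are Theorems 4.1 and 4.2. They show that this method stays within an explicit factor of GMRES [17], with a delay of at most $k_*$ steps, if $k\ge k_*$. They also show that it fails for some initial residual if $k<k_*$ and the minimal polynomial has degree at least $k+2$. The definitizing polynomial occurs in the proofs but not in the algorithm. All statements refer to exact arithmetic.

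Several ingredients are classical. Definitizing polynomials come from the theory of indefinite inner products [12,9,11], and the counting of eigenvalues with signs by means of inertias appears in [9,15]. The Lanczos process for $\mathcal J$-symmetric matrices is treated in [8], and look-ahead as a cure for breakdowns in [16]. Combining several residuals into a shorter one is the idea of residual smoothing and hybrid procedures [20,5]. Our comparison vector in (4.4) is modelled on Christoffel's formula for orthogonal polynomials [19, Section 2.5]. Short recurrences for low-rank perturbations of symmetric matrices are derived in [2], where the perturbation must be known. To our knowledge, the bounds in Theorem 4.1 and the characterization in Theorem 4.2 are new.

Section 2 treats the definiteness of $\mathcal Jp(\mathcal A)$ and the value of $k_*$, and Section 3 bounds $k_*$ in terms of $A$, $B$, $C$. The method and its implementation are the subject of Section 4. Error bounds and examples follow in Sections 5 and 6.

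*Notation.* We put $N=n+m$ and $(u,v)_G=v^TGu$, and we omit the index if $G=I$. By $\|\cdot\|$, $\kappa(\cdot)$ and $\Lambda(\cdot)$ we denote the Euclidean norm, the condition number and the spectrum. A symmetric matrix $G$ has $\nu(G)$ negative eigenvalues, and we abbreviate $\nu(\gamma)=\nu(\mathcal M(\gamma))$. Polynomials are real unless stated otherwise. The minimal polynomial of $\mathcal A$ is $\chi$, its degree is $d$, and $\equiv$ means congruence modulo $\chi$. The *grade* of a vector $v$ is the dimension of $\operatorname{span}\{v,\mathcal Av,\mathcal A^2v,\dots\}$.

## 2 Analysis of the matrix $\mathcal A$

We begin with three elementary facts.

**Lemma 2.1**

*(1) For all polynomials $f$ and $a$, the matrix $\mathcal Jf(\mathcal A)$ is symmetric, and $a(\mathcal A)^T\mathcal Jf(\mathcal A)a(\mathcal A)=\mathcal J(a^2f)(\mathcal A)$.*

*(2) If $f$ has no zero in $\Lambda(\mathcal A)$ and is positive at the real eigenvalues, then $f\equiv a^2$ for some polynomial $a$.*

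*(3) If $H=\mathcal Jp(\mathcal A)\ge0$, then $H$ induces an inner product on $\mathbb R^N/\ker H$, and $\mathcal A$ induces a selfadjoint map on this space. The minimal polynomial of this map is $\omega=\chi/\gcd(p,\chi)$. In particular, the zeros of $\omega$ are real and simple.*

*Proof* Item (1) follows from $\mathcal J\mathcal A=\mathcal A^T\mathcal J$; cf. [13, Lemma 2.1].

For (2), choose an analytic square root of $f$ near each eigenvalue. Take it real near the real eigenvalues, and make conjugate choices at conjugate eigenvalues. Its Hermite interpolant $a$ at the zeros of $\chi$ is then real, and $\chi$ divides $f-a^2$.

For (3), note that $\ker H=\ker p(\mathcal A)$ is invariant under $\mathcal A$, and that $H\mathcal A$ is symmetric. A polynomial $f$ annihilates the induced map exactly when $\chi$ divides $fp$. □

The next theorem reduces the inertia of $\mathcal Jp(\mathcal A)$ to that of the matrices $\mathcal M(\gamma)$. It does not use the nonsingularity of $\mathcal A$.

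**Theorem 2.2** *Let $p$ have a positive leading coefficient, let $\gamma_1>\dots>\gamma_\ell$ be its real zeros of odd multiplicity, and put*

$$\iota(p)=m+\sum_{i=1}^{\ell}(-1)^{i-1}\bigl(\nu(\gamma_i)-m\bigr).\tag{2.1}$$

*(1) If $p(\mathcal A)$ is nonsingular, then $\nu(\mathcal Jp(\mathcal A))=\iota(p)$.*

*(2) The matrix $\mathcal Jp(\mathcal A)$ is positive (negative) definite if and only if $\mathcal M(\gamma)$ is nonsingular at every real zero $\gamma$ of $p$ and $\iota(p)=0$ (respectively, $\iota(p)=N$).*

*Proof* For a real eigenvalue $\lambda$, let $P_\lambda$ be the spectral projector onto its root subspace, and put $P_c=I-\sum_\lambda P_\lambda$. These projectors are real polynomials in $\mathcal A$, so their ranges are mutually $\mathcal J$-orthogonal. Let $\varepsilon_\lambda$ be the number of positive minus the number of negative squares of the form $\mathcal J$ on the range of $P_\lambda$.

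Suppose that $p(\mathcal A)$ is nonsingular. Choose a polynomial $s$ with

$$s(\mathcal A)=P_c+\sum_\lambda\operatorname{sign}(p(\lambda))\,P_\lambda .$$

Then $s^2\equiv1$, and $sp\equiv a^2$ by Lemma 2.1(2). Thus $p\equiv a^2s$ with $a(\mathcal A)$ nonsingular, and $\mathcal Jp(\mathcal A)$ is congruent to $\mathcal Js(\mathcal A)$. The latter form arises from $\mathcal J$ by a change of sign on the root subspaces with $p(\lambda)<0$. Since $\nu(\mathcal J)=m$,

$$\nu(\mathcal Jp(\mathcal A))=m+\sum_{\lambda:\,p(\lambda)<0}\varepsilon_\lambda .$$

The same formula for $\zeta-\gamma_i$ gives $\nu(\gamma_i)-m=\sum_{\lambda<\gamma_i}\varepsilon_\lambda$. Away from the zeros of $p$, the indicator function of $\{p<0\}$ is the alternating sum of the indicator functions of the intervals $(-\infty,\gamma_i)$. This proves (1), and hence the necessity in (2).

Conversely, suppose that the conditions in (2) hold, and let $p_0(\zeta)=\prod_i(\zeta-\gamma_i)$. By (1), $\mathcal Jp_0(\mathcal A)$ is definite, so $\mathcal A$ has a real spectrum. Therefore no zero of $p$ is an eigenvalue, and (1) applies to $p$. □

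The numbers in (2.1) can be computed from the blocks. For $\gamma\notin\Lambda(A)$, block elimination gives

$$\nu(\gamma)=\nu(A-\gamma I)+\nu(S(\gamma)),\qquad S(\gamma)=\gamma I-C-B(A-\gamma I)^{-1}B^T.\tag{2.2}$$

For $p(\zeta)=\zeta-\gamma$ the criterion becomes $A-\gamma I>0$ and $S(\gamma)>0$, which is (1.2).

We turn to the semidefinite case. For $\lambda\in\Lambda(\mathcal A)$ put

$$\chi_\lambda(\zeta)=\frac{\chi(\zeta)}{\zeta-\lambda},\qquad G_\lambda=\mathcal J\chi_\lambda(\mathcal A).$$

The matrix $G_\lambda$ is nonzero and symmetric, and it is complex symmetric if $\lambda\notin\mathbb R$. Moreover,

$$f\chi_\lambda\equiv f(\lambda)\chi_\lambda\quad\text{for every polynomial }f.\tag{2.3}$$

We call a real eigenvalue $\lambda$ *signed* if $\sigma_\lambda G_\lambda\ge0$ for some $\sigma_\lambda\in\{1,-1\}$. Let $L$ be the greatest length of an increasing sequence of signed eigenvalues with alternating signs $\sigma_\lambda$. We put $L=0$ if no eigenvalue is signed.

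**Theorem 2.3** *A nonzero polynomial of degree less than $d$ is definitizing if and only if it has the form $\sum c_\lambda\chi_\lambda$, where $\lambda$ runs over the signed eigenvalues and $c_\lambda\sigma_\lambda\ge0$. Moreover,*

$$k_*=d-L,$$

*and some divisor of $\chi$ of degree $k_*$ is definitizing.*

*Proof* Sums of the stated form are clearly definitizing. Let $p$ be definitizing of degree less than $d$, and write $p/\chi=a/\omega$ in lowest terms. By Lemma 2.1(3), the zeros of $\omega$ are real and simple. Partial fractions give

$$p=\sum_{\omega(\lambda)=0}c_\lambda\chi_\lambda,\qquad c_\lambda=\frac{a(\lambda)}{\omega'(\lambda)}\ne0 .$$

Let $f$ equal one at a given zero $\lambda$ of $\omega$ and vanish at the others. By (2.3),

$$c_\lambda G_\lambda=f(\mathcal A)^T\mathcal Jp(\mathcal A)f(\mathcal A)\ge0 .$$

Hence $\lambda$ is signed and $\sigma_\lambda=\operatorname{sign}c_\lambda$, which proves the first assertion.

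Along the ordered zeros of $\omega$, the values of $\omega'$ alternate in sign, while those of $a$ change sign at most $\deg a$ times. So the $c_\lambda$ change sign at least $\deg\omega-1-\deg a$ times, and

$$L\ge\deg\omega-\deg a=d-\deg p .$$

This shows $k_*\ge d-L$.

If $L=0$, the bound is attained by $\chi$. Otherwise let $\lambda_1<\dots<\lambda_L$ be signed eigenvalues with alternating signs, and put $\omega(\zeta)=\prod_i(\zeta-\lambda_i)$. The coefficients in $\chi/\omega=\sum_i\chi_{\lambda_i}/\omega'(\lambda_i)$ alternate as well. Hence one of $\pm\chi/\omega$ is definitizing. □

If the degree is too small, a single real vector certifies this. The lemma below will give the necessity part of the main result.

**Lemma 2.4** *If $0\le k<k_*$ and $k\le d-2$, then there is a vector $v\in\mathbb R^N$ of grade $d$ with*

$$(\mathcal A^iv,v)_{\mathcal J}=0\quad(i=0,\dots,k),\qquad(\mathcal A^{-1}v,v)_{\mathcal J}\ne0 .$$

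*Proof* Let $\varphi(f)$ be the coefficient of $\zeta^{d-1}$ in the remainder of $f$ modulo $\chi$. The pairing $(f,h)\mapsto\varphi(fh)$ is nondegenerate modulo $\chi$: if $h$ has degree $i<d$, take $f=\zeta^{d-1-i}$. Hence each $u\in\mathbb R^N$ determines a polynomial $h_u$, unique modulo $\chi$, such that

$$u^T\mathcal Jf(\mathcal A)u=\varphi(fh_u)\quad\text{for all }f.$$

This identity extends by linearity to complex $f$. Using (2.3) and Lemma 2.1(1), we obtain

$$h_u(\lambda)=u^TG_\lambda u\quad(\lambda\in\Lambda(\mathcal A)),\qquad h_{a(\mathcal A)u}\equiv a^2h_u .$$

Next we choose a polynomial $\psi$. If $L=0$, take $\psi=1$. Otherwise place one simple zero between any two consecutive signed eigenvalues of opposite sign, avoiding $\Lambda(\mathcal A)$. Scale $\psi$ so that $\operatorname{sign}\psi(\lambda)=\sigma_\lambda$ at all signed eigenvalues. Then $\deg\psi=\max\{L-1,0\}$, and $\psi(0)\ne0$ because the zeros are positive. Theorem 2.3 and the assumptions on $k$ give

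$$k+\deg\psi\le d-2.\tag{2.4}$$

For real $\lambda$, the value $u^TG_\lambda u$ depends only on $P_\lambda u$. It can be given the sign of $\psi(\lambda)$, because $G_\lambda$ is either indefinite or semidefinite of that sign. So the vectors $u$ that achieve this for all real eigenvalues form a nonempty open set. For nonreal $\lambda$, the function $u\mapsto u^TG_\lambda u$ is a nonzero polynomial. We can therefore choose $u$ in this open set with $h_u(\lambda)\ne0$ for all eigenvalues.

Now $h_u$ is invertible modulo $\chi$, and $\psi h_u^{-1}\equiv a^2$ by Lemma 2.1(2). The vector $v=a(\mathcal A)u$ satisfies $h_v\equiv\psi$. By (2.4),

$$(\mathcal A^iv,v)_{\mathcal J}=\varphi(\zeta^i\psi)=0\qquad(i=0,\dots,k).$$

Modulo $\chi$, the product $\zeta^{-1}\psi$ is represented by the polynomial $(\psi-\psi(0)\chi/\chi(0))/\zeta$. Hence

$$(\mathcal A^{-1}v,v)_{\mathcal J}=-\psi(0)/\chi(0)\ne0 .$$

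Finally, $f(\mathcal A)v=0$ implies $f\psi\equiv0$ by nondegeneracy of the pairing. As $\psi$ is coprime to $\chi$, this gives $f\equiv0$, so $v$ has grade $d$. □

## 3 Sufficient conditions

The formula for $k_*$ involves the spectral structure of $\mathcal A$. We now derive bounds that involve only the blocks. We use Pontryagin's theorem in finite dimensions [9, Section 5.12]: a linear map that is selfadjoint for a nondegenerate Hermitian form with $\nu$ negative squares has a $\nu$-dimensional invariant subspace on which the form is nonpositive. The following consequence is standard.

**Lemma 3.1** *Every polynomial $p\ne0$ satisfies $k_*\le\deg p+2\nu(\mathcal Jp(\mathcal A))$. In particular, $k_*\le2\nu(\gamma)+1$ for every real $\gamma$.*

*Proof* Let $G=\mathcal Jp(\mathcal A)$ and $\nu=\nu(G)$. Pontryagin's theorem, applied on $\mathbb C^N/\ker G$, gives an invariant nonpositive subspace $\mathcal L$ of dimension $\nu$. Let $q$ be the complex characteristic polynomial of the restriction to $\mathcal L$, and let $\bar q$ have the conjugate coefficients.

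Every vector $y=\bar q(\mathcal A)u$ is $G$-orthogonal to $\mathcal L$. If $y^*Gy<0$, then $\mathcal L$ and $y$ would span a nonpositive subspace of dimension $\nu+1$, which is impossible. So the real polynomial $pq\bar q$ is definitizing. □

For real $\gamma\notin\Lambda(A)\cup\Lambda(C)$ define

$$X(\gamma)=|C-\gamma I|^{-1/2}\,B\,|A-\gamma I|^{-1/2},$$

and let $s(\gamma)$ be the number of singular values of $X(\gamma)$ that exceed one.

**Corollary 3.2** *Let $p(\zeta)=\pm\prod_{i=1}^\ell(\zeta-\gamma_i)$ with distinct real $\gamma_i\notin\Lambda(A)\cup\Lambda(C)$, and put $e=\nu(p(A))+\nu(-p(C))$. Then*

$$k_*\le\ell+2\Bigl(e+\sum_{i=1}^\ell s(\gamma_i)\Bigr).\tag{3.1}$$

*If $e=0$ and $\|X(\gamma_i)\|<1$ for all $i$, then $\mathcal Jp(\mathcal A)$ is positive definite.*

*Proof* Replace $B$ by $tB$ with $0\le t\le1$, and write $\mathcal A_t$ and $\mathcal M_t$ for the resulting matrices. Then $\mathcal M_t(\gamma_i)$ is congruent to $D+tE$, where

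$$D=\begin{bmatrix}\operatorname{sign}(A-\gamma_iI)&0\\0&\operatorname{sign}(\gamma_iI-C)\end{bmatrix},\qquad E=\begin{bmatrix}0&X(\gamma_i)^T\\X(\gamma_i)&0\end{bmatrix}.$$

The eigenvalues of $D$ are $\pm1$, and $E$ has $s(\gamma_i)$ eigenvalues below $-1$. Hence $D+tE\ge0$ on a subspace of codimension at most $s(\gamma_i)$ in the positive eigenspace of $D$. This gives $\nu(D+tE)\le\nu(D)+s(\gamma_i)$. The same bound holds for the numbers of positive eigenvalues.

For all but finitely many $t$, all matrices $\mathcal M_t(\gamma_i)$ are nonsingular. For these $t$ we conclude that

$$|\nu(\mathcal M_t(\gamma_i))-\nu(\mathcal M_0(\gamma_i))|\le s(\gamma_i).$$

Since $\nu(\mathcal Jp(\mathcal A_0))=e$, Theorem 2.2(1) yields $\nu(\mathcal Jp(\mathcal A_t))\le e+\sum_is(\gamma_i)$. This inequality persists as $t\to1$, and Lemma 3.1 gives (3.1).

If $e=0$ and all $\|X(\gamma_i)\|<1$, then $\mathcal Jp(\mathcal A)$ has no negative eigenvalue. It is also nonsingular, because every $D+E$ is. □

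For $p(\zeta)=\zeta-\gamma$, the last assertion is the sufficiency of (1.2). By (3.1), each eigenvalue of $A$ or $C$ on the wrong side of $\gamma$, and each singular value of $X(\gamma)$ above one, raises the bound on $k_*$ by two.

**Corollary 3.3** *Let $\delta=\operatorname{dist}(\Lambda(A),\Lambda(C))>0$. Suppose that the increasingly ordered set $\Lambda(A)\cup\Lambda(C)$ switches $\ell$ times between the two spectra, and that $s$ singular values of $B$ exceed $\delta/2$. Then $k_*\le\ell(2s+1)$.*

*Proof* Let the $\gamma_i$ be the midpoints of the gaps at which the switches occur. A suitable sign of $p$ gives $e=0$. Each $\gamma_i$ has distance at least $\delta/2$ from both spectra, so $s(\gamma_i)\le s$. □

The case $2\|B\|<\delta$ is the familiar gap condition for a real spectrum; see [1, Theorem 5.12]. We claim no novelty for that case.

## 4 Construction of a conjugate residual (CR) method

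We now solve $\mathcal Ax=b$, starting from $x_0$ with residual $r_0=b-\mathcal Ax_0$. Put $K_j=\operatorname{span}\{r_0,\dots,\mathcal A^{j-1}r_0\}$, with $K_j=\{0\}$ for $j\le0$. The GMRES residual $g_j$ is the shortest vector in $r_0+\mathcal AK_j$. It satisfies $g_j\perp\mathcal AK_j$.

### 4.1 The CR method with a window

Fix an integer $k\ge1$. A vector $r$ is *admissible at step $j$* if

$$r\in r_0+\mathcal AK_j\qquad\text{and}\qquad(r,u)_{\mathcal J}=0\quad\text{for all }u\in\mathcal AK_{j-k}.\tag{4.1}$$

If admissible vectors exist, let $r_j$ be the one of least Euclidean norm, and define $x_j\in x_0+K_j$ by $r_j=b-\mathcal Ax_j$. We call this the *CR method with window $k$*. For $j\le k$ we have $r_j=g_j$.

With $k=0$, (4.1) would be the CR method in the indefinite form $\mathcal J$, which can break down. If it does not, and its residual polynomials have full degree, then $r_j$ is the shortest affine combination of its last $k+1$ residuals.

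### 4.2 When the method is well defined

The method competes with all definitizing polynomials of degree at most $k$ at once.

**Theorem 4.1** *Let $p$ have degree $\ell\le k$, and put $H=\mathcal Jp(\mathcal A)$. The following holds for every $r_0$.*

*(1) If $H>0$, then all iterates exist, and*

$$\|r_j\|\le\frac{\kappa(H)+1}{2\sqrt{\kappa(H)}}\;\|g_j\|\qquad(j\ge0).\tag{4.2}$$

*(2) If $H\ge0$ and $p(0)\ne0$, then all iterates exist, and*

$$\|r_j\|\le\frac{\|p(\mathcal A)\|}{|p(0)|}\;\|g_{j-\ell}\|\qquad(j\ge\ell).\tag{4.3}$$

*Proof* In each case it suffices to exhibit an admissible vector $\widehat r$ that obeys the bound. We use repeatedly that $\mathcal J$ is orthogonal.

(1) Since $H>0$, there is a vector $y\in\mathcal AK_{j-k}$ with

$$(y,u)_H=(g_j,u)_{\mathcal J}\quad\text{for all }u\in\mathcal AK_{j-k}.$$

As $p(\mathcal A)y\in\mathcal AK_j$, the vector $\widehat r=g_j-p(\mathcal A)y$ is admissible. From $g_j\perp\mathcal AK_j$ we get

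$$(\mathcal Jg_j,Hy)=0,\qquad\|\widehat r\|^2=\|g_j\|^2+\|Hy\|^2 .$$

If $y=0$, we are done. Otherwise let $\theta$ be the angle between $y$ and $Hy$. Since $\mathcal Jg_j$ is orthogonal to $Hy$, the choice $u=y$ gives

$$\|Hy\|\,\|y\|\cos\theta=(Hy,y)=(\mathcal Jg_j,y)\le\|g_j\|\,\|y\|\sin\theta .$$

Thus $\|Hy\|\le\|g_j\|\tan\theta$, and $\|\widehat r\|\le\|g_j\|/\cos\theta$.

It remains to apply the Kantorovich inequality. Let $\alpha\le\beta$ be the extreme eigenvalues of $H$. From $(H-\alpha I)(\beta I-H)\ge0$ we obtain

$$(\alpha+\beta)(Hy,y)\ge\|Hy\|^2+\alpha\beta\|y\|^2\ge2\sqrt{\alpha\beta}\,\|Hy\|\,\|y\| .$$

So $\cos\theta\ge2\sqrt{\alpha\beta}/(\alpha+\beta)$, which proves (4.2).

(2) For $j<\ell$ we have $r_j=g_j$. Let $j\ge\ell$, and let $s$ minimize $\|H^{1/2}s\|$ over $r_0+\mathcal AK_{j-\ell}$. Then $(s,u)_H=0$ for all $u\in\mathcal AK_{j-\ell}$. Put

$$\widehat r=\frac{p(\mathcal A)s}{p(0)} .\tag{4.4}$$

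This vector lies in $r_0+\mathcal AK_j$. It satisfies $(\widehat r,u)_{\mathcal J}=(s,u)_H/p(0)=0$ for all $u\in\mathcal AK_{j-\ell}$, and this space contains $\mathcal AK_{j-k}$. Hence $\widehat r$ is admissible. Finally,

$$|p(0)|\,\|\widehat r\|=\|Hs\|\le\|H\|^{1/2}\|H^{1/2}s\|\le\|H\|^{1/2}\|H^{1/2}g_{j-\ell}\|\le\|H\|\,\|g_{j-\ell}\|,\tag{4.5}$$

and $\|H\|=\|p(\mathcal A)\|$. □

Suppose that (1.2) holds for some $\gamma$. A method that knows $\gamma$ can minimize the residual in the $\mathcal M(\gamma)$-norm, and norm equivalence places it within the factor $\sqrt{\kappa(\mathcal M(\gamma))}$ of GMRES. The method with window one attains the smaller factor in (4.2), for the best $\gamma$, without being given any.

We can now state the necessary and sufficient condition.

**Theorem 4.2** *Let $k\ge1$ and $d\ge k+2$. Then the following are equivalent:*

*(1) There is a polynomial $p\ne0$ of degree at most $k$ with $\mathcal Jp(\mathcal A)\ge0$, that is, $k\ge k_*=d-L$.*

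*(2) For every $r_0$, all iterates of the CR method with window $k$ exist.*

*(3) There is a constant $c$ such that, for every $r_0$, all iterates exist and $\|r_j\|\le c\,\|g_{j-k}\|$ for $j\ge k$.*

*Whenever $k\ge k_*$, with no restriction on $d$, all iterates exist and*

$$\|r_j\|\le(1+\kappa(\mathcal A))^{k_*}\,\|g_{j-k_*}\|\qquad(j\ge k_*).\tag{4.6}$$

*Proof* Let $k\ge k_*$. By Theorem 2.3, some divisor $p$ of $\chi$ of degree $k_*$ is definitizing. Then $p(0)\ne0$, and $p(\zeta)/p(0)$ is a product of $k_*$ factors $1-\zeta/\lambda$ with $\lambda\in\Lambda(\mathcal A)$. Since $|\lambda|\ge1/\|\mathcal A^{-1}\|$, we have $\|I-\mathcal A/\lambda\|\le1+\kappa(\mathcal A)$. Thus (4.3) gives (4.6). The GMRES residual norms do not increase, so (1) implies (3). Clearly (3) implies (2).

Suppose that (1) fails. Take $v$ from Lemma 2.4 and put $r_0=\mathcal A^{-1}v$. At step $j=k+1$ we have $\mathcal AK_{j-k}=\operatorname{span}\{v\}$. Every $r\in r_0+\mathcal AK_{k+1}$ has the form $r=\mathcal A^{-1}v+\sum_{i=0}^kc_i\mathcal A^iv$, and therefore

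$$(r,v)_{\mathcal J}=(\mathcal A^{-1}v,v)_{\mathcal J}\ne0 .$$

No vector is admissible, so (2) fails. □

*Remark 4.3* The restriction on $d$ cannot be dropped. If $d\le k+1$, then $r_{k+1}=0$ for every $r_0$, whatever the value of $k_*$. A similar exception occurs in the Faber–Manteuffel theorem [6].

Also, the failure in the proof is not confined to a single vector. As $r_0\to\mathcal A^{-1}v$ through vectors for which $r_{k+1}$ exists, we have $\|r_{k+1}\|\to\infty$. Otherwise the coefficients $c_i$ would stay bounded along a subsequence, because $v,\dots,\mathcal A^kv$ are independent. A limit would then be admissible for $\mathcal A^{-1}v$.

### 4.3 An efficient implementation

Let $k\ge k_*$, and let $d_0\ge1$ be the grade of $r_0$. Define

$$\mathcal V(j,i)=\{v\in K_{j+1}:\ (v,u)_{\mathcal J}=0\text{ for all }u\in\mathcal AK_i\}.$$

The admissible vectors at step $j$ lie in $\mathcal V(j,j-k)$. The next lemma shows that these spaces stay small and always contain a new Krylov direction.

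**Lemma 4.4** *Let $k\ge k_*$ and $j<d_0$. Then $\mathcal V(j,j-k)\not\subseteq K_j$, and $\dim\mathcal V(j,i)=j+1-i$ for $0\le i\le j-k$.*

*Proof* The case $j\le k$ is clear, so let $j>k$. Let $p$ be definitizing of degree at most $k$, and put $H=\mathcal Jp(\mathcal A)$. Suppose that $y\in K_{j-k}$ satisfies $(\mathcal Ay,v)_{\mathcal J}=0$ for all $v\in K_j$. The choice $v=p(\mathcal A)y$ gives $(\mathcal Ay,y)_H=0$.

The selfadjoint map in Lemma 2.1(3) is positive definite, because the real eigenvalues of $\mathcal A$ are positive. Hence $p(\mathcal A)y=0$. Write $y=a(\mathcal A)r_0$ with $\deg a<j-k$. Then $pa$ annihilates $r_0$ and has degree less than $d_0$, so $y=0$.

Consequently, every linear functional on $\mathcal AK_{j-k}$ has the form $(v,\cdot)_{\mathcal J}$ with $v\in K_j$. This gives the dimensions. It also shows that $\mathcal A^jr_0$ can be moved into $\mathcal V(j,j-k)$ by subtracting an element of $K_j$. □

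The algorithm stores a matrix $Y$ with orthonormal columns, a matrix $Z$, and a row vector $\tau$. They are linked by

$$Y=r_0\tau-\mathcal AZ.\tag{4.7}$$

The operation $\operatorname{Reflect}(t)$ multiplies $Y$, $Z$ and $\tau$ from the right by a Householder matrix that maps $Y^T\mathcal Jt$ to a multiple of the first unit vector. Afterwards all columns of $Y$ except the first are $\mathcal J$-orthogonal to $t$.

**Algorithm 4.1 (CR method with window $k$)**

Input: $\mathcal A$, $b$, the integer $k$, and $x_0$ with $r_0=b-\mathcal Ax_0\ne0$.

Initialize: $w_0=r_0/\|r_0\|$, $Y=[w_0]$, $Z=[0]$, $\tau=[1/\|r_0\|]$.

For $j=1,2,\dots$ until convergence:

1. Compute $t_j=\mathcal Aw_{j-1}$, $h=Y^Tt_j$, $q=t_j-Yh$, $z=-w_{j-1}-Zh$ and $\eta=-\tau h$.
2. If $q=0$, stop with $x_j=x_0+z/\eta$. Otherwise divide $q$, $z$, $\eta$ by $\|q\|$ and append them to $Y$, $Z$, $\tau$.
3. If $j\ge k+2$, apply $\operatorname{Reflect}(t_{j-k-1})$ and delete the first column of $Y$, $Z$, $\tau$.
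4. If $j\ge k+1$, apply $\operatorname{Reflect}(t_{j-k})$ and let $Y'$, $Z'$, $\tau'$ denote $Y$, $Z$, $\tau$ without the first column. Otherwise let $Y'=Y$, $Z'=Z$, $\tau'=\tau$.
5. Put $w_j=Y'Y'^Tq/\|Y'^Tq\|$.
6. Put $x_j=x_0+Z'\tau'^T/\|\tau'\|^2$. Its residual norm is $1/\|\tau'\|$.

**Theorem 4.5** *If $k\ge k_*$, then Algorithm 4.1 does not break down. It computes the iterates of the CR method with window $k$, and it stops with the exact solution at step $d_0$. Each step requires one product with $\mathcal A$ and $O(k)$ dot products and vector updates. The storage is $3k+O(1)$ vectors.*

*Proof* All operations preserve (4.7), since $q=\eta r_0-\mathcal Az$ in line 1. After step $j$, the columns of $Z$ lie in $K_j$. We show by induction that the following holds at the end of each step $j<d_0$:

(a) $Y$ and $Y'$ are orthonormal bases of $\mathcal V(j,j-k-1)$ and $\mathcal V(j,j-k)$, respectively.

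(b) $w_j\in\mathcal V(j,j-k)\setminus K_j$.

(c) $t_1,\dots,t_i$ is a basis of $\mathcal AK_i$ for every $i\le j$.

For $j=0$, with $Y'=Y$, this is clear. Assume it for $j-1$. Then $w_{j-1}\in K_j\setminus K_{j-1}$, which gives (c). For $u\in\mathcal AK_{j-k-2}$ we have $\mathcal Au\in\mathcal AK_{j-k-1}$, and hence

$$(t_j,u)_{\mathcal J}=(w_{j-1},\mathcal Au)_{\mathcal J}=0 .$$

Thus $t_j$ lies in $\mathcal W=\mathcal V(j,j-k-2)$. The old matrix $Y$ spans $\mathcal W\cap K_j$, which has codimension at most one in $\mathcal W$.

Let $j<d_0$. Then $t_j\notin K_j$, so $q\ne0$, and after line 2 the matrix $Y$ is an orthonormal basis of $\mathcal W$. By (c), lines 3 and 4 impose the two remaining orthogonality conditions. By Lemma 4.4, each condition imposed lowers the dimension by one. This proves (a).

A vector of $\mathcal W$ lies in $K_j$ exactly when it is orthogonal to $q$. So Lemma 4.4 gives $Y'^Tq\ne0$. Then $(w_j,q)=\|Y'^Tq\|>0$, which proves (b).

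Since $j<d_0$, we have $r_0\notin\mathcal AK_j$. By (4.7), the admissible vectors are therefore precisely the vectors $Y'c$ with $\tau'c=1$. Such vectors exist by Theorem 4.2, so $\tau'\ne0$. The shortest one has $c=\tau'^T/\|\tau'\|^2$, which is line 6.

Now let $j=d_0$. Then $t_j\in\mathcal W\cap K_j$, so $q=0$ and $\mathcal Az=\eta r_0$. We have $z\ne0$, because $w_{j-1}\notin K_{j-1}$ while $Zh\in K_{j-1}$. Hence $\eta\ne0$, and $x_0+z/\eta$ solves the system.

By Lemma 4.4, $Y$ and $Z$ never have more than $k+3$ columns each. Only the $k+2$ vectors $t_{j-k-1},\dots,t_j$ need to be kept. A reflection is a rank-one update, so the stated cost follows. □

## 5 Practical issues

This section gives an a priori convergence estimate and comments on the choice of $k$.

### 5.1 Error bounds

Let $\pi_i$ be the set of polynomials of degree at most $i$ with value one at the origin. The following bounds involve only the real eigenvalues, and they contain no eigenvector condition number. A maximum over the empty set is read as zero.

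**Corollary 5.1** *Under the assumptions of Theorem 4.1(2),*

$$\frac{\|r_j\|}{\|r_0\|}\le\frac{\|p(\mathcal A)\|}{|p(0)|}\ \min_{\rho\in\pi_{j-\ell}}\ \max_{\lambda\in\Lambda(\mathcal A)\cap\mathbb R}|\rho(\lambda)|\qquad(j\ge\ell).\tag{5.1}$$

*In particular, if $k\ge k_*$ and $\kappa=\kappa(\mathcal A)$, then*

$$\frac{\|r_j\|}{\|r_0\|}\le2\,(1+\kappa)^{k_*}\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^{j-k_*}\qquad(j\ge k_*).\tag{5.2}$$

*Proof* In (4.5), compare $s$ with $\rho(\mathcal A)r_0$ instead of $g_{j-\ell}$. By Lemma 2.1(3),

$$\|H^{1/2}\rho(\mathcal A)r_0\|\le\max_{\lambda\in\Lambda(\mathcal A)\cap\mathbb R}|\rho(\lambda)|\;\|H\|^{1/2}\|r_0\| ,$$

which gives (5.1). For (5.2), take $p$ as in the proof of Theorem 4.2. Let $\rho$ be the scaled Chebyshev polynomial for the interval $[1/\|\mathcal A^{-1}\|,\|\mathcal A\|]$, which contains all real eigenvalues. □

If $\mathcal M(\gamma)\ge0$ with $\gamma>0$, the factor in (4.3) and (5.1) is $\|\mathcal M(\gamma)\|/\gamma$. It stays bounded as $\mathcal M(\gamma)$ becomes singular, unlike the estimates based on $\kappa(\mathcal M(\gamma))$ in [13, Section 5].

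### 5.2 The choice of the window

Any upper bound on $k_*$ will do, for example one from Section 3. Enlarging $k$ relaxes (4.1), so it increases the cost but never the residual norm.

A symmetric positive definite block diagonal preconditioner $\mathcal P$ is also covered, since $\mathcal P^{-1/2}\mathcal A\mathcal P^{-1/2}$ again has the form (1.1). The relevant $k_*$ is then that of the preconditioned matrix.

## 6 Examples

The examples below are computed exactly.

*Example 6.1 (The constant in (4.2) is attained for $k=1$.)* Let $\kappa>1$, and put

$$H=\operatorname{diag}(1,1,\kappa),\qquad t=\frac{(\sqrt\kappa,0,1)^T}{\sqrt{\kappa+1}} .$$

The angle $\theta$ between $t$ and $Ht$ satisfies $\cos\theta=2\sqrt\kappa/(\kappa+1)$. Let $\mathcal J$ be the Householder reflection that exchanges $t$ and $e_2$, and let $\mathcal A=2\kappa I+\mathcal JH$. In an orthonormal eigenbasis of $\mathcal J$, this is a nonsingular matrix of the form (1.1) with $n=2$, $m=1$ and $\mathcal M(2\kappa)=H$.

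Take $r_0=\mathcal A^{-1}t$. Then $\mathcal AK_1=\operatorname{span}\{t\}$ and $\mathcal J\mathcal AK_2=\operatorname{span}\{e_2,Ht\}$.

We first check that $g_2\ne0$. Otherwise $\mathcal AK_2$ would be invariant, so that $H\mathcal JHt\in\operatorname{span}\{e_2,Ht\}$. Applying $\mathcal JH^{-1}$ would give $Ht\in\operatorname{span}\{t,e_2\}$, which is false.

The vector $\mathcal Jg_2$ lies in the $(e_1,e_3)$-plane and is orthogonal to $Ht$. The admissible vectors at step two satisfy

$$\mathcal Jr=\mathcal Jg_2+\alpha e_2+\beta Ht,\qquad(\mathcal Jr,t)=0 .$$

The second condition forces $|\beta|\,\|Ht\|=\|g_2\|\tan\theta$, and the shortest vector has $\alpha=0$. Hence $\|r_2\|=\|g_2\|/\cos\theta$, which is equality in (4.2).

*Example 6.2 (Defective matrices and nonreal eigenvalues.)* Let $n=m\ge2$, $A=2I$, $C=0$ and $B=\operatorname{diag}(\beta_1,\dots,\beta_m)$ with $\beta_1>\dots>\beta_m>0$; cf. [7]. The eigenvalues of $\mathcal A$ are $1\pm\sqrt{1-\beta_i^2}$, and $X(1)=B$.

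If $\beta_1=1$, then $\mathcal A$ has a Jordan block of order two, so it is selfadjoint in no inner product. Nevertheless $\mathcal M(1)\ge0$ and $\|\mathcal M(1)\|=2$. The method with window one therefore satisfies $\|r_j\|\le2\|g_{j-1}\|$ for all $r_0$ and all $j\ge1$.

If $\beta_s>1>\beta_{s+1}$ with $1\le s<m$, then $\mathcal A$ has $2s$ nonreal eigenvalues, and (3.1) gives $k_*\le2s+1<d$. We show that equality holds. By Theorem 2.3, a definitizing polynomial of degree less than $d$ is divisible by the monic polynomial $q$ whose zeros are the nonreal eigenvalues. This $q$ has degree $2s$ and is positive on $\mathbb R$.

The two eigenvectors belonging to $\beta_m$ have nonzero entries $(\lambda,-\beta_m)$, so the form $\mathcal J$ takes the values $\lambda^2-\beta_m^2$ on them. These have opposite signs, because the two eigenvalues have product $\beta_m^2$. Hence $\pm q$ is not definitizing, and $k_*=2s+1$. So the bounds in Section 3 are attained.

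*Example 6.3 (A common eigenvalue of $A$ and $C$.)* Let $A=\operatorname{diag}(2,22)$, $B=[1\ \ 8]$ and $C=2$. The two spectra intersect, so neither (1.2) nor a gap condition applies.

In (2.2) we find $S(12)=37/10$ and $S(4)=-19/18$. Thus $\nu(12)=1$ and $\nu(4)=2$, and (2.1) vanishes for $p(\zeta)=(\zeta-12)(\zeta-4)$. Indeed,

$$\mathcal Jp(\mathcal A)=\begin{bmatrix}19&-8&-12\\-8&116&64\\-12&64&45\end{bmatrix}$$

has the leading principal minors $19$, $2140$ and $14060$.

## 7 Concluding remarks

The criterion (1.2) describes the positive definite case of degree one in a hierarchy that contains every nonsingular matrix (1.1). The level of $\mathcal A$ in this hierarchy is $k_*=d-L$. Apart from the case $d\le k+1$, the inequality $k\ge k_*$ is exactly the condition under which the CR method with window $k$ is well defined for all initial residuals and stays within a constant factor of GMRES delayed by $k$ steps. The method does not need a definitizing polynomial to be known.

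Some limits should be kept in mind. The necessity in Theorem 4.2 concerns this method and is not a lower bound for all algorithms. We have shown that (4.2) is sharp for $k=1$, but we make no such claim for (4.3) or (4.6). The number $k_*$ can be comparable to $N$, as Example 6.2 shows, and then the recurrence is not short. Finally, we have not analyzed rounding errors or singular systems, and we report no floating-point experiments.
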